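# It's the Ups and Downs That Count: Sampling for Superlinear Statistics from Streams of Signed Updates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear sketches are the standard way to estimate the second moment of a stream, but they fail when values are clipped at zero, as they are in queues and under resets. Cohen, Cormode and Duffield showed that Sample and Hold tolerates clipping when the goal is a sum. We show that sampling also handles superlinear statistics, and we identify the space they require.

Our sampler only tests keys for equality. On a stream of $m$ unit updates fixed in advance, it gives unbiased, uncorrelated estimates of any function of each key's value. Their variance is controlled by two features of the stream at each scale $h$. The *load* is the peak number of keys of value at least $h$. The *churn* is the number of times a value rises by $h$.

For convex statistics with a doubling condition, we prove a lower bound for all one-pass algorithms on classes of streams given by load and churn bounds. It applies when keys of any one scale can carry the answer and no single key can much exceed it. It matches the sampler within a factor $O(\log^4 m)$ for small constant accuracy $\varepsilon$, and for all small $\varepsilon$ if keys are limited to an $O(\varepsilon^2)$ share of the answer.

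In particular, let $1\le p\le2$. Suppose the $p$th moment never exceeds $G$ and the upward $p$-variation of the values is at most $\alpha G$. For small $\varepsilon$ and long enough streams, the worst-case space for additive error $\varepsilon G$ is $\alpha^{p-1}/\varepsilon^2$, up to logarithmic factors.

**Keywords:** sampling, deletions, data streams, frequency moments, lower bounds

## 1. INTRODUCTION

Many quantities tracked over a stream cannot fall below zero. A decrement that finds nothing to remove is lost, and the summary is not told that this happened. For example:

- A router keeps one queue per flow, and service offered to an empty queue has no effect. The second moment of the queue lengths measures how unevenly the backlog is spread.
- A service receives requests to erase a user's records, whether or not it holds any. Its query optimizer still needs the self-join size of what remains.
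- A sensor reports readings that overwrite its earlier ones, without repeating the old value.

In each case the data is not a linear function of the updates, so linear sketches do not apply. Sampling does apply, but a sample drawn in proportion to value can miss the keys that dominate the second moment. We ask whether a different sampling rule can find them, and how much memory the problem needs.

**Streaming Model.** We use the model of Cohen, Cormode and Duffield [6], now also called the ReLU model. Values start at zero, and an update $(i,\Delta)$ sets
$$v_i\leftarrow\max\{0,v_i+\Delta\}.$$
There are at most $m\ge2$ updates, each with $\Delta=\pm1$. Integer weights, resets and overwrites are sequences of these (Section 2.2). The stream does not depend on the algorithm's randomness.

We write $v_i(t)$ for the value after $t$ updates, $v_i$ for the final value, $F_p=\sum_i v_i^p$, and $L=\lceil\log_2m\rceil+1$. A *scale* is one of $1,2,4,\dots$. The notation $\tilde O,\tilde\Theta$ hides powers of $L$.

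### 1.1 Prior Work on Sampling with Clipped Updates

Sample and Hold (SH) [12, 10] admits a key to a cache at random and then counts its later updates. Gemulla, Lehner and Haas [11] added unit decrements. Cohen, Cormode and Duffield [6] handled arbitrary signed weights and a bounded cache, with unbiased and uncorrelated estimates of the values. They contrast SH with sketch-based $L_p$ sampling, which hashes keys and is biased, but which reaches $p>1$.

For $F_p$ under resets, Pavan et al. [17] showed that relative error needs linear space in general. The best upper bounds we know for $p>1$ are due to Lin, Nguyen, Swartworth and Woodruff [16]. Let $\Delta_i^+$ count all increments of key $i$, and suppose $\sum_i(\Delta_i^+)^p\le\beta F_p$. For $p\le2$ they use $\tilde O(\beta\varepsilon^{-2})$ bits under resets. Under general contractions, which include clipped decrements, they use $\tilde O(\beta^{2/p}\varepsilon^{-2-4/p})$ bits. These bounds charge a key that moves between 0 and 1 a thousand times as though it had reached a thousand.

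Cohen, Gribelyuk, Nelson and Stemmer [7] give adaptively robust sketches under resets for sums and sublinear statistics, with error relative to the statistic's peak. They remark that no sampling sketch for superlinear statistics is known that avoids persistent randomness.

**Other models.** Without clipping, hashing gives $F_2$ and $\ell_2$ point queries in polylogarithmic space [1, 4]. For $p>2$ it gives $F_p$ on $d$ keys in space $\tilde O(d^{1-2/p})$ [13].

On increment-only streams, pick-and-drop sampling [3] finds $\ell_p$-heavy keys for $p\ge3$. Jayaram, Woodruff and Zhou [14] reach all $p\ge1$ with an SH variant that compares counters of similar age. Theirs is the closest algorithm to ours. Both papers obtain moments by also subsampling the key domain.

**Borrowed tools.** Our counters, and the pairing of each decrement with the latest unpaired increment, come from [6]. The telescoping estimator is from [1]. Letting only younger items eject an item is the sliding-window rule of [2]. Estimating with a threshold determined by other items' ranks follows [9, 5, 6]. Our lower bound repeats the known disjointness reduction for resets (see [7, 17]) over many rounds, and adds a reconstruction argument in the style of [8].

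### 1.2 Our Results

- **Tiered SH.** (Section 2) A cached counter is ejected when $k$ younger counters *of about the same size* have smaller random ranks. For every $g$ with $g(0)=0$, chosen after the stream, this gives unbiased and uncorrelated estimates of the numbers $g(v_i)$. For $k\ge L$, the cache holds at most $8kL^2$ counters with high probability. There is no hashing, and each increment receives a fresh rank.

- **Variance.** (Section 3) We bound the variance by the load and churn of the stream. For convex $g$ with $g(2x)=O(g(x))$, they combine into one number $K$. A subset of keys with total $g$-weight $w$ is estimated with variance $O(LKw/k)$.

- **Optimality.** (Section 4) Fix bounds on load and churn, and a bound $G$ on the answer. The sampler attains error $\varepsilon G$ in $\tilde O(\varepsilon^{-2}K/G)$ bits. Suppose keys of any one scale can total $G$, and no key can exceed $O(G)$. Then for small constant $\varepsilon$, this is optimal up to logarithmic factors among all one-pass algorithms. The same holds for all small $\varepsilon$ if no key can exceed $O(\varepsilon^2G)$.

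For moments, the results can be stated using the peak and the *upward $p$-variation*:
$$F_p^*=\max_t\sum_i v_i(t)^p,\qquad W_p=\sum_i\ \max_{t_0<t_1<\cdots}\ \sum_\ell\big([v_i(t_\ell)-v_i(t_{\ell-1})]^+\big)^p .$$
Here $[x]^+=\max\{x,0\}$. For $p\ge1$ we have $F_p\le F_p^*\le W_p\le\sum_i(\Delta_i^+)^p$. For $1\le p\le2$, tiered SH achieves relative error $\varepsilon$ in space
$$\tilde O\big(\varepsilon^{-2}\,W_p^{\,p-1}(F_p^*)^{2-p}/F_p\big).$$
Thus the cost of a sum depends only on the peak, and the cost of the second moment only on the variation.

Up to logarithmic factors this is never worse than either bound of [16], and it can be exponentially better. Let $d$ keys each move from 0 to 1 and back $d^{1/3}$ times, while one further key climbs to $d^{2/3}$. Decrements of absent keys may be mixed in. For $p=2$ this stream has $\beta\ge d^{1/3}$, but $W_2=2F_2$.

For $p>2$, $d$ keys and $W_p\le G$, we show that error $\varepsilon G$ takes $\tilde\Theta(d^{1-1/(p-1)})$ bits for small constant $\varepsilon$. This exponent is strictly larger than the $1-2/p$ of unclipped streams.

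## 2. TIERED SH WITH SIGNED UPDATES

Each increment creates a *unit*, which we name by its arrival time $j$. Its counter $c_j$ starts at 1 and changes by $\Delta$ with each later update of its key. The unit is *live* until its counter first reaches 0. The *tier* of a live unit is the scale $h$ with $h\le c_j<2h$. These notions depend only on the stream, whether or not the unit is cached.

**Lemma 2.1.** *At time $t$, the live units of key $i$, from youngest to oldest, have counters $1,2,\dots,v_i(t)$.*

*Proof.* An increment raises all these counters and adds a youngest unit with counter 1. A decrement lowers them and kills the youngest unit, if there is one. The claim follows by induction. □

Algorithm 1 keeps a cache $S$ of units in order of age. Each has a key, a counter, an independent uniform rank $z_j\in(0,1)$, and a threshold $q_j$.

**Algorithm 1** Tiered SH with parameter $k\ge2$

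```
procedure UPDATE(i, Δ)                          ▷ Δ is +1 or −1
    for j ∈ S with key_j = i do
        c_j ← c_j + Δ
        if c_j = 0 then remove j from S
    if Δ = +1 then
        add a unit j with key_j ← i, c_j ← 1, z_j ← rand(), q_j ← 1
    PRUNE()

procedure PRUNE()
    for j ∈ S, from youngest to oldest, do
        T ← the units of S younger than j and in the tier of j
        ρ ← the kth smallest rank in T, or 1 if |T| < k
        q_j ← min{q_j, ρ}
        if z_j ≥ q_j then remove j from S

procedure ESTIMATE(g, P)                        ▷ P is a predicate on keys
    return the sum of (g(c_j) − g(c_j − 1)) / q_j over j ∈ S with P(key_j)
```

Let $S_t$ be the cache after update $t$. For any unit $j$ live at time $t$, cached or not, consider the units of $S_t$ that are younger than $j$ and share its tier. Let $\rho_j(t)$ be their $k$th smallest rank, or 1 if there are fewer than $k$. Set
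$$q_j(t)=\min_{j\le t'\le t}\rho_j(t').\tag{1}$$

**Lemma 2.2.** *The threshold $q_j(t)$ is determined by the stream and the ranks of units younger than $j$. A live unit $j$ is in $S_t$ exactly when $z_j<q_j(t)$, and its stored threshold is then $q_j(t)$.*

*Proof.* No step that handles a unit consults an older one. By induction on the steps, the history of the units younger than $j$ is determined by the stream and their own ranks. This history determines (1). The second claim restates the last two lines of PRUNE. □

Let $\hat g_i$ be the contribution of key $i$ to ESTIMATE. Write $g(P)=\sum_{i:P(i)}g(v_i)$ and $\hat g(P)=\sum_{i:P(i)}\hat g_i$. Let $J_i$ be the set of units of key $i$ that are live at the end. Counters and thresholds without a time argument are final ones.

**Theorem 2.3.** *For every $g$ with $g(0)=0$, we have $\mathsf E[\hat g_i]=g(v_i)$. Estimates for distinct keys have zero covariance, and*
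$$\mathsf{Var}[\hat g_i]=\sum_{j\in J_i}\big(g(c_j)-g(c_j-1)\big)^2\,\big(\mathsf E[1/q_j]-1\big).\tag{2}$$

*Proof.* For a unit live at the end, let $\xi_j=\mathrm I(z_j<q_j)/q_j$. Condition on all ranks younger than $j$. By Lemma 2.2 this fixes $q_j$ and every $\xi_{j'}$ with $j'>j$, while $z_j$ remains uniform. Hence
$$\mathsf E[\xi_j]=1,\qquad \mathsf E[\xi_j^2]=\mathsf E[1/q_j],\qquad \mathsf E[\xi_j\xi_{j'}]=\mathsf E[\xi_{j'}]=1 .$$
Now $\hat g_i=\sum_{j\in J_i}(g(c_j)-g(c_j-1))\,\xi_j$. By Lemma 2.1 the coefficients telescope to $g(v_i)$. □

### 2.1 Cache occupancy

The units in a tier have already survived other ejections, so their ranks are not independent uniform variables. However, survival only biases a rank downward, which is enough to bound the cache.

**Lemma 2.4.** *If $k\ge L$, then with probability at least $1-1/m$ we have $|S_t|\le8kL^2$ for all $t$.*

*Proof.* Fix a time $t$ and a tier. Divide its cached units into $L$ classes by threshold. There is one class $q_j(t)\in(x/2,x]$ for each $x=1,\frac12,\dots,2^{-(L-2)}$, and a last class $q_j(t)\le2^{-(L-1)}\le1/m$.

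Fix $x$ and reveal the ranks from youngest to oldest. When we reach $j$, its threshold is already known. Given that $j$ joins class $x$, its rank is uniform on $(0,q_j(t))$. It is therefore at most $x/2$ with probability at least $1/2$.

Once $k$ members of the class have rank at most $x/2$, every older unit in the tier has threshold at most $x/2$, so none can join. By Hoeffding's inequality, the class has more than $8k$ members with probability at most
$$\Pr[\mathrm{Bin}(8k,\tfrac12)<k]\le e^{-9k/4}\le2^{-3k}.$$

Members of the last class have rank below $1/m$. There are more than $8k$ of them with probability at most $\binom m{8k}m^{-8k}\le2^{-3k}$.

There are at most $m$ times and $L$ tiers. The total failure probability is at most $mL^22^{-3k}\le L^2/(8m^2)\le1/m$. □

### 2.2 Weighted updates and windows

An integer update is a run of unit updates. A reset is a long enough run of decrements, and an overwrite is a reset followed by increments. The expanded length $m$ affects our bounds only through $L$.

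It suffices to call PRUNE once at the end of each run. The minimum in (1) then ranges over fewer times, and our proofs apply unchanged at the ends of runs.

New units need not be enumerated. They are the youngest, so PRUNE meets them first. Within a tier, the number skipped before the next survivor is geometric with parameter $\rho$, and the survivor's rank is uniform on $(0,\rho)$. A weighted update thus takes time nearly linear in $L$ plus the cache size.

Finally, the units born after any given time evolve exactly as they would in a run started then. If birth times are stored, all our guarantees hold for any suffix of the stream, viewed as a stream starting from zero.

## 3. ESTIMATION VARIANCE

For a scale $h$, define the *load* and *churn* of the stream as follows.

- The load $n(h)$ is the largest number of keys that have value at least $h$ at the same time.
- The churn $U(h)$ is the sum over keys $i$ of the largest number of disjoint intervals $(s,t]$ with $v_i(t)-v_i(s)\ge h$.

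Values start at zero and move in unit steps, so
$$n(2h)\le n(h),\qquad 2U(2h)\le U(h),\qquad n(h)\le U(h).\tag{3}$$
Define
$$\Phi(v)=\sum_{h}\min\{h^2U(h),\ v\,h\,n(h)\}.$$
The sum is over scales, and at most $L$ of its terms are nonzero.

**Theorem 3.1.** *Let $k\ge L$ and $g(0)=0$. If $|g(c)-g(c-1)|\le\gamma$ for $1\le c\le v_i$, then*
$$\mathsf{Var}[\hat g_i]\le\frac{22}{k}\,\gamma^2\,\Phi(v_i).$$

### 3.1 Analysis of ejections

The *rivals* of a live unit $j$ at time $t$ are the younger live units in its tier, cached or not. Let $D_j$ be the largest number of rivals that $j$ has at any one time. This number is not random. We bound the variance of a unit by $D_j$, and then sum over the units of a key.

**Lemma 3.2.** *If $k\ge L$, then $\mathsf E[1/q_j]-1\le11D_j/k$.*

*Proof.* If $q_j<x\le1$, then at some time $k$ rivals of $j$ have ranks below $x$. Put $y_0=2eD_j/k$. Since $m\le2^k$,
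$$\Pr[q_j<x]\le m\binom{D_j}{k}x^k\le(y_0x)^k .$$
Therefore
$$\mathsf E[1/q_j]-1=\int_1^\infty\Pr[1/q_j>y]\,dy\le\int_0^\infty\min\{1,(y_0/y)^k\}\,dy=\frac{k\,y_0}{k-1}\le\frac{11D_j}{k}.\qquad\square$$

**Lemma 3.3.** *At most $hU(h)$ units ever enter tier $h$.*

*Proof.* Fix a key $i$. To each of its units $j$ that enters tier $h$, assign the interval $(j-1,e_j]$, where $e_j$ is the first time its counter equals $h$. No decrement of $i$ is clipped while $j$ is live. Hence $v_i(e_j)-v_i(j-1)=h$.

Throughout its interval, a unit's counter lies in $\{1,\dots,h\}$. By Lemma 2.1, each time belongs to at most $h$ of these intervals. Greedy coloring in order of left endpoint splits them into $h$ families of disjoint intervals. Each family has size at most the contribution of $i$ to $U(h)$. Summing over keys gives the claim. □

The next lemma is the reason for combining age with tiers. A unit in tier $h$ can threaten fewer than $2h$ of the final units of any key, however large that key becomes.

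**Lemma 3.4.** $\sum_{j\in J_i}D_j\le2\Phi(v_i)$.

*Proof.* Let $D_j(h)$ be the largest number of rivals of $j$ while it is in tier $h$, or 0 if it never is. Then $D_j\le\sum_hD_j(h)$. We bound $\sum_{j\in J_i}D_j(h)$ in two ways.

At any time, a key has at most $h$ units in tier $h$. It has none unless its value is at least $h$. So $D_j(h)\le h\,n(h)$, and the sum is at most $v_i\,h\,n(h)$.

For the second bound, count the pairs $(j,j')$ such that $j\in J_i$ and $j'$ is at some time a rival of $j$ in tier $h$. Their number is at least the sum.

Fix $j'$, and list the members of $J_i$ older than $j'$ as $j_1>j_2>\cdots$. All of them are live from time $j'$ to the end. By Lemma 2.1, the counter of $j_\ell$ is at least $\ell$ throughout that period. So $j_\ell$ can share tier $h$ with $j'$ only if $\ell<2h$. Lemma 3.3 leaves at most $hU(h)$ choices of $j'$, giving at most $2h^2U(h)$ pairs. □

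*Proof of Theorem 3.1.* Substitute Lemmas 3.2 and 3.4 into (2). □

### 3.2 Convex statistics

Call $g$ *$a$-convex* if it is convex on the nonnegative integers, $g(0)=0<g(1)$, and $g(2x)\le a\,g(x)$ for all $x$. Examples with constant $a$ include $x^p$ for fixed $p\ge1$, $x\log(1+x)$, and the Huber loss.

Let $M$ be the largest scale reached by any value. The *effective weight* of the stream is
$$K=\max_{h\le R\le M}\ \frac{g(R)}{R^2}\,\min\{h^2U(h),\ R\,h\,n(h)\},\tag{4}$$
where $h$ and $R$ range over scales. Each term measures how well fluctuations of size $h$ can hide a key of size $R$.

**Theorem 3.5.** *If $g$ is $a$-convex and $k\ge L$, then for every predicate $P$,*
$$\mathsf{Var}[\hat g(P)]\le22a^3L\,K\,g(P)/k .$$

*Proof.* Covariances vanish, so it suffices to treat one key, of value $v\ge1$. Let $R$ be the scale with $R\le v<2R$. By convexity, $g(x)/x$ is nondecreasing. Also, for $c\le v$,
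$$0\le g(c)-g(c-1)\le\frac{g(2v)-g(v)}v\le\frac{a\,g(v)}v .$$
Theorem 3.1 therefore bounds the variance by
$$\frac{22a^2g(v)}k\sum_h\frac{g(v)}{v^2}\min\{h^2U(h),\ v\,h\,n(h)\}.$$
For $h\le R$, the summand is at most $aK$, because $g(v)\le a\,g(R)$ and $v\ge R$.

For $R<h\le M$ we have $h>v$, so the summand is at most $(g(v)/v)\,h\,n(h)\le g(h)n(h)$. Since $n(h)\le U(h)$, this is the term of (4) in which both scales equal $h$. So it is at most $K$. □

The cache also yields a random key. Output $i$ with probability proportional to $\hat g_i$, and fail if all estimates are zero. Let $w=\sum_ig(v_i)>0$ and $\hat w=\sum_i\hat g_i$. Since $g(v_i)/w=\mathsf E[\hat g_i/w]$, the total variation distance from exact sampling by $g(v_i)$ is at most
$$\tfrac12\,\mathsf E|1-\hat w/w|=O\big(\sqrt{a^3LK/(kw)}\big).$$
For $g(x)=x^p$, this is approximate $L_p$ sampling on clipped streams, using only equality tests on keys.

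### 3.3 Special case: frequency moments

**Corollary 3.6.** *Let $k\ge L$ and $g(x)=x^p$. Write $\hat F_p=\sum_i\hat g_i$, and write $\hat v_i$ for $\hat g_i$ when $p=1$.*

*(i) For $1\le p\le2$, $\ \mathsf{Var}[\hat g(P)]\le88L\,W_p^{\,p-1}(F_p^*)^{2-p}\,g(P)/k$.*

*(ii) For every key, $\mathsf{Var}[\hat v_i]\le22L\,W_2/k$.*

*(iii) For $p>2$ and at most $d$ keys, $\mathsf{Var}[\hat F_p]\le22p^2L\,d^{1-1/(p-1)}\,W_p^2/k$.*

*(iv) For $p\ge2$ and an increment-only stream on $d$ keys, $\mathsf{Var}[\hat F_p]\le44p^2d^{1-2/p}F_p^2/k$.*

*Proof.* Apply Theorem 3.1 with $\gamma=pv_i^{p-1}$. The definitions give $U(h)\le W_p/h^p$ and $n(h)\le F_p^*/h^p$.

(i) A minimum is at most a weighted geometric mean. So each term of $\Phi(v)$ is at most
$$(W_ph^{2-p})^{p-1}\,(vF_p^*h^{1-p})^{2-p}=W_p^{\,p-1}(F_p^*)^{2-p}\,v^{2-p}.$$

(ii) Each term of $\Phi(v)$ is at most $W_2$.

(iii) Put $\lambda=(p-2)/(p-1)$. Each term is at most $(W_ph^{2-p})^{1-\lambda}(vhd)^\lambda=W_p^{1-\lambda}(vd)^\lambda$. Moreover,
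$$\sum_iv_i^{2p-2+\lambda}=\sum_iv_i^{p(1+\lambda)}\le W_p^{1+\lambda}.$$

(iv) Here $U(h)=\sum_i\lfloor v_i/h\rfloor$, so $\Phi(v)\le\sum_hh^2U(h)\le2F_2$. Finally, $F_{2p-2}F_2\le d^{1-2/p}F_p^2$. □

On increment-only streams, (ii) and (iv) recover the $\ell_2$ point-query and moment bounds of [4, 1, 13] up to logarithmic factors, from one unbiased sample.

Random queues are a natural case in which $W_2$ is small. Fix the keys of $m$ updates, and let their signs be independent and fair. Each update raises $\mathsf E[F_2]$ by at least $1/2$, so $\mathsf E[F_2]\ge m/2$. By Hoeffding's inequality, with probability at least $1-1/m$, every block of $\ell$ consecutive updates of a key sums to at most $\sqrt{6\ell\ln m}$. A rise over an interval is at most the sum of some block inside it, so then $W_2\le6m\ln m$.

## 4. OPTIMALITY OF TIERED SH

The lower bounds in this section hold for all one-pass algorithms. We charge only for the bits kept between updates, and random hash functions are free.

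We use one external result [15, 18]. Suppose two players hold subsets of an $N$-element set, promised to share at most one element. Deciding whether they intersect, with public coins and error at most $1/3$, takes $\Omega(N)$ bits of communication in any number of rounds.

### 4.1 A family of hard streams

Take $N$ groups of $b$ keys each, and positive integers $h$ and $r$. For $X,Y,Z\subseteq[N]$, the stream $\sigma(X,Y,Z)$ has two phases.

1. Repeat $r$ times: add $h$ to every key of the groups in $X$, then subtract $h$ from every key of the groups outside $Y$.
2. Subtract $rh$ from every key of the groups outside $Z$.

During the first phase, keys of groups in $X\cap Y$ climb to $rh$. All other keys stay at or below $h$ and return to zero. At the end, keys of groups in $X\cap Y\cap Z$ have value $rh$, and the rest are zero.

**Lemma 4.1.** *There is an absolute integer constant $C\ge1$ with the following property. Let $B\ge1$ be an integer and $N\ge CB$. Suppose an $s$-bit algorithm estimates $|X\cap Y\cap Z|$ within $\sqrt B/60$, with probability at least $2/3$, on every $\sigma(X,Y,Z)$ with $|X\cap Y|\le B$. Then $s=\Omega(N/r)$.*

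*Proof.* Take the median of a constant number of copies, to reduce the failure probability to $1/100$. Treat all coins as public.

We first recover most of $I=X\cap Y$ from the state after phase 1. This state and the coins determine the output $f(Z)$ for every $Z$. Call a set $J$ with $|J|\le B$ *consistent* if $\big|f(Z)-|J\cap Z|\big|\le\sqrt B/60$ for at least $4/5$ of all $Z$. By Markov's inequality, $I$ is consistent with probability at least $19/20$.

Suppose $I$ and $J$ are both consistent, and $\delta=|I\triangle J|\ge1$. For uniform $Z$, the difference $|I\cap Z|-|J\cap Z|$ has absolute value at most $\sqrt B/30$ with probability at least $3/5$. This difference is a shifted $\mathrm{Bin}(\delta,\frac12)$ variable, whose atoms are at most $\min\{1/2,1/\sqrt\delta\}$.

If $\sqrt B<30$, the allowed range contains one integer, which is a contradiction. Otherwise it contains at most $\sqrt B/10$ integers, which forces $\delta\le B/36$.

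Let $J$ be the first consistent set in a fixed order, or the empty set if there is none. We have shown
$$\mathsf E|I\setminus J|\le B/20+B/36<B/10.\tag{5}$$

Now let Alice and Bob hold a disjointness instance on $N-B+1$ elements. They add $B-1$ padding elements to both sets and apply a public random permutation, obtaining $X$ and $Y$. They simulate phase 1 by passing the state $2r$ times, after which both can compute $J$. Alice sends at most $B$ bits to say which members of $J$ lie in $X$. Bob accepts if $J\cap X\cap Y$ contains an element that is not padding.

He never accepts disjoint inputs. If the inputs intersect, then $|I|=B$. Given $X$, $Y$ and the algorithm's coins, the true common element is uniform in $I$, because of the permutation. By (5), Bob accepts with probability at least $9/10$.

Hence $O(rs)+B=\Omega(N-B+1)$. This gives the claim once $C$ is large enough. □

Fix $\varepsilon_0=1/(240C)$.

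### 4.2 Matching bounds

A *profile* is a pair of positive functions $(n,U)$ on the scales $1,2,\dots,M$ that satisfies (3). A stream *obeys* it if its values stay below $2M$ and its load and churn are at most $n$ and $U$. The effective weight $K$ of a profile is given by (4). It is at least the effective weight of every stream that obeys the profile.

**Theorem 4.2.** *Let $g$ be $a$-convex, let $(n,U)$ be a profile, and let $m\ge3U(1)$ and $0<\varepsilon\le\varepsilon_0$. Suppose that*
$$g(M)\le G\le g(h)\,n(h)\quad\text{for every scale }h\le M.\tag{6}$$
*Consider the streams of at most $m$ updates on keys in $[m]$ that obey the profile and end with $\sum_ig(v_i)\le G$. Let $s$ be the least number of bits with which a one-pass algorithm can estimate $\sum_ig(v_i)$ within $\varepsilon G$, with probability at least $2/3$, on each of them. Then*
$$\Omega\Big(\frac KG\min\Big\{\frac1{\varepsilon^2},\frac G{g(M)}\Big\}\Big)\ \le\ s\ \le\ O\Big(a^3\,\frac KG\cdot\frac{\log^4m}{\varepsilon^2}\Big).$$
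*The implied constants are absolute, and tiered SH attains the upper bound.*

Condition (6) says that no single key can much exceed $G$, while keys of any one scale can total $G$. The two bounds agree up to $O(a^3\log^4m)$ when $\varepsilon$ is constant, and whenever $g(M)\le\varepsilon^2G$. The sampler depends on $g$ and on the profile only through the choice of $k$.

*Proof. Upper bound.* We may assume that $m$ exceeds a large constant and $\varepsilon\ge1/m$, since otherwise the bound allows the whole stream to be cached. Take
$$k=\lceil1000\,a^3LK/(\varepsilon^2G)\rceil.$$
This is at least $L$, because $K\ge g(1)n(1)\ge G$. By Theorem 3.5 and Chebyshev's inequality, the error is at most $\varepsilon G/2$ with probability at least $0.9$. Abort if the cache exceeds the bound of Lemma 2.4.

With probability at least $1-2/m$, all ranks exceed $m^{-2}$ and differ pairwise by at least $m^{-3}$. Truncating them to $5L$ bits then preserves every comparison and changes the estimate by a factor $1\pm O(m^{-3})$. So each cached unit takes $O(L)$ bits, for a total of $O(kL^3)$.

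*Lower bound.* Let $h\le R$ attain the maximum in (4). Set
$$r=R/h,\qquad A=\min\{n(h),\,U(h)/r\},\qquad\theta=G/g(R).$$
Then $K/G=A/(r\theta)$. By (3) and (6), $A\ge n(R)\ge\theta\ge1$. Choose
$$\theta'=\max\Big\{1,\frac\theta{2C}\Big\},\qquad B=\big\lfloor\min\{\theta',(\varepsilon_0/\varepsilon)^2\}\big\rfloor,\qquad b=\lfloor\theta'/B\rfloor,\qquad N=\lfloor A/b\rfloor .$$
These choices give $\theta'/2\le Bb\le\theta'\le\theta$ and $A/2\le Nb\le A$.

We check that $\sigma(X,Y,Z)$ is in the class whenever $|X\cap Y|\le B$. It has at most $A$ keys, and each receives at most $R$ increments.

- At a scale $h'\le h$, the load is at most $A\le n(h')$. The churn is at most $AR/h'\le hU(h)/h'\le U(h')$.
- At a scale $h<h'\le R$, at most $Bb\le n(R)$ keys contribute. The load is at most $n(h')$, and the churn is at most $n(R)R/h'\le U(h')$.
- No value exceeds $R$. The length is at most $3AR\le3U(1)$. The final statistic is at most $Bb\,g(R)\le G$.

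The final statistic equals $b\,g(R)\,|X\cap Y\cap Z|$. So the algorithm estimates $|X\cap Y\cap Z|$ within $\varepsilon\theta/b$. This is at most $\sqrt B/60$, because
$$b\sqrt B=\frac{Bb}{\sqrt B}\ge\frac{\theta}{4C}\cdot\frac\varepsilon{\varepsilon_0}=60\,\varepsilon\theta .$$

If $N\ge CB$, Lemma 4.1 gives $s=\Omega(N/r)$. This case includes $\theta'=\theta/(2C)$, since then $N\ge\theta/(2b)\ge CB$. In the remaining case, $B=b=1$ and $N<C$. The same conclusion then holds because at least one bit is needed to tell an empty intersection from a nonempty one.

Finally,
$$\frac Nr\ge\frac{A}{2br}\ge\frac{AB}{2r\theta}=\frac{BK}{2G},$$
and $B=\Omega(\min\{\theta,\varepsilon^{-2}\})$ with $\theta\ge G/g(M)$. □

The same streams give tight bounds in terms of the peak and the variation.

**Theorem 4.3.** *Consider estimating $F_p$ within $\varepsilon G$ in one pass, with probability at least $2/3$, on keys in $[m]$ and in the worst case over the given bound $G$.*

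*(i) Let $1\le p\le2$, $\alpha\ge1$ and $\varepsilon\le\varepsilon_0$. On streams with $F_p^*\le G$ and $W_p\le\alpha G$, $O(\alpha^{p-1}\varepsilon^{-2}L^4)$ bits suffice. Also $\Omega(\alpha^{p-1}\varepsilon^{-2})$ bits are necessary, already for length $O(\alpha^{p+1}\varepsilon^{-2})$.*

*(ii) Fix $p>2$ and $\varepsilon=\varepsilon_0$. On streams with $d\ge C$ keys and $W_p\le G$, $O(d^{1-1/(p-1)}L^4)$ bits suffice. Also $\Omega(d^{1-1/(p-1)})$ bits are necessary, already for length $O(d^2)$.*

*Proof.* The upper bounds follow from Corollary 3.6(i) and (iii), as in the previous proof.

For the lower bounds, take $b=h=1$. If $|X\cap Y|\le B$, then $\sigma(X,Y,Z)$ has length at most $3Nr$, and
$$F_p^*\le N+Br^p,\qquad W_p\le Nr+Br^p .$$

For (i), take $r=\lfloor\alpha\rfloor$, $B=\lfloor(\varepsilon_0/\varepsilon)^2\rfloor$, $N=CB\lceil r^p\rceil$ and $G=2N$. Both promises hold, and $\varepsilon G\le4C\varepsilon Br^p\le r^p\sqrt B/60$. Lemma 4.1 gives $s=\Omega(Br^{p-1})$.

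For (ii), take $B=1$, $N=d$, $r=\lceil d^{1/(p-1)}\rceil$ and $G=2r^p$. Then $W_p\le G$ and $\varepsilon_0G\le r^p/60$. Lemma 4.1 gives $s=\Omega(d/r)$. □

## 5. CONCLUDING REMARKS

Sample and Hold extends from sums to convex statistics once each counter competes only with younger counters of similar size. It remains unbiased, keeps zero covariances, and needs no hashing. On the classes of Theorem 4.2 where the two bounds meet, no one-pass summary is smaller by more than a polylogarithmic factor.

Several questions remain. Our cache bound holds with high probability, whereas [6] enforces a hard limit and also allows real weights. The bounds of Theorem 4.2 differ by more than logarithms when $\varepsilon$ is very small and a few keys can dominate the answer. We have not evaluated the sampler experimentally. Finally, our analysis assumes that the stream is fixed in advance. Since tiered SH attaches no permanent randomness to keys, the robustness techniques of [7] may apply to it, but we have not proved this.

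## 6. REFERENCES

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58(1), 1999.

[2] B. Babcock, M. Datar, and R. Motwani. Sampling from a moving window over streaming data. In *SODA*, 2002.

[3] V. Braverman and R. Ostrovsky. Approximating large frequency moments with pick-and-drop sampling. In *APPROX*, 2013. arXiv:1212.0202.

[4] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[5] E. Cohen. All-distances sketches, revisited: HIP estimators for massive graphs analysis. In *PODS*, 2014.

[6] E. Cohen, G. Cormode, and N. Duffield. Don't let the negatives bring you down: Sampling from streams of signed updates. In *SIGMETRICS*, 2012.

[7] E. Cohen, E. Gribelyuk, J. Nelson, and U. Stemmer. Adaptively robust resettable streaming. arXiv:2601.21989, 2026.

[8] I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

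[9] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 54(6), 2007.

[10] C. Estan and G. Varghese. New directions in traffic measurement and accounting. In *SIGCOMM*, 2002.

[11] R. Gemulla, W. Lehner, and P. J. Haas. Maintaining Bernoulli samples over evolving multisets. In *PODS*, 2007.

[12] P. Gibbons and Y. Matias. New sampling-based summary statistics for improving approximate query answers. In *SIGMOD*, 1998.

[13] P. Indyk and D. P. Woodruff. Optimal approximations of the frequency moments of data streams. In *STOC*, 2005.

[14] R. Jayaram, D. P. Woodruff, and S. Zhou. Streaming algorithms with few state changes. arXiv:2406.06821, 2024.

[15] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 5(4), 1992.

[16] H. Lin, H.-A. Nguyen, W. Swartworth, and D. P. Woodruff. Unbiased insights: Optimal streaming algorithms for $\ell_p$ sampling, the forget model, and beyond. arXiv:2508.07067, 2025.

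[17] A. Pavan, S. Chakraborty, N. V. Vinodchandran, and K. S. Meel. On the feasibility of forgetting in data streams. In *PODS*, 2024.

[18] A. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 106(2), 1992.
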